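# Pricing Beliefs About Beliefs in Decentralized POMDPs Under One-Sided Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided information sharing, optimal planning in decentralized partially observable Markov decision processes (Dec-POMDPs) has the less informed agent track a distribution over its teammate's beliefs. This paper asks how much reward that second-order belief earns. With $d$ hidden states and nonnegative rewards, we prove that replacing it by an ordinary belief costs a factor of at most $\sqrt d$ per decision, and that a factor $\sqrt d/2$ can occur. Without sharing, the worst factor is $d$. For payoffs in $[0,1]$ and $d\ge 9$, the loss from one such decision is at most $(\sqrt d-1)/(\sqrt d+1)$, and affine planes attain this bound. In hierarchies of three or more agents, the worst factor becomes $\Theta(d^{2/3})$, whatever the depth. Finally, the highest relevant order of belief is worth a factor $\Theta(\sqrt d)$, however high that order is.

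## 1. Introduction

Dec-POMDPs model teams whose members act on different information, and solving them is NEXP-hard in general (Bernstein et al., 2002). One useful structure is one-sidedness, where agent 1 knows everything agent 2 observes and does. If agent 1 also sees the hidden state, agent 2 can act optimally on an ordinary belief state (Hadfield-Menell et al., 2016; Malik et al., 2018). Otherwise, Xie et al. (2020) showed that it can act optimally on a *belief occupancy state*, *i.e.* a distribution over agent 1's belief states. Peralez et al. (2024) extended this construction to hierarchies, with one more layer of beliefs per agent.

These statistics live in infinite-dimensional spaces, so one would like to compress them. Existing guarantees apply when the compression is nearly faithful. Oliehoek et al. (2009) merge histories without loss. Kao & Subramanian (2022) bound the loss by the prediction errors of the compressed statistic. Dave et al. (2021) quantize the informed agent's belief, and still maintain a distribution over the quantized values. None of these results gives the worst-case cost of removing a whole layer of beliefs.

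Game theory offers related results. Lehrer et al. (2010) characterize when one information structure is better than another for every team. Beliefs of arbitrarily high order can change equilibria (Rubinstein, 1989) and values of zero-sum games (Gensbittel et al., 2022). For the fraction of a team's optimal reward that depends on higher-order beliefs, we know of no earlier bound beyond the elementary factor $d$.

In this paper, we determine the worst-case factor within a constant, both for two agents and for hierarchies. We also obtain a sharp additive bound for two agents. The bounds do not depend on the numbers of actions, observations or $\alpha$-vectors. The main proof constructs two policies that cannot both be poor. Its use of entropy and conditionally independent copies follows work on homomorphism inequalities (Kopparty & Rossman, 2011; Szegedy, 2014).

## 2. Planning Under One-Sidedness

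We first recall the model and its single-agent reformulation, and then state our question.

### 2.1. Multi-agent Formulation

**Definition 1** (Bernstein et al.)**.** *A two-agent Dec-POMDP has finite sets of hidden states $X$, actions $U^i$ and observations $Z^i$, a kernel $p(y,z\mid x,u)$, rewards $r_\tau(x,u)$, an initial belief $b_0$, a discount $\gamma\in(0,1]$ and a finite horizon $\ell$.*

We write $d\doteq|X|\ge2$ and let rewards depend on the step $\tau$. The team maximizes its expected discounted total reward.

**Assumption 1.** *Agent 1 observes the actions and observations of agent 2.*

**Assumption 2.** *Rewards are nonnegative.*

### 2.2. Single-agent Reformulation

Agent 1's belief state $b\in\triangle(X)$ is the posterior of the hidden state given its history. A belief occupancy state $s$ is a finitely supported distribution over belief states. Its barycenter $\bar s\doteq\sum_b s(b)\,b$ is agent 2's ordinary belief.

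A joint decision rule $a$ specifies an action for agent 2 and a map from belief states to actions for agent 1. It yields an expected reward $R_\tau(s,a)$, a public observation $z^2$ with probability $\Omega(z^2\mid s,a)$, and a conditional law $T(s,a,z^2)$ of the next belief state.

**Lemma 1** (Xie et al.)**.** *The optimal value functions satisfy $v^*_\ell=0$ and*

$$v^*_\tau(s)=\max_a\Big\{R_\tau(s,a)+\gamma\sum_{z^2}\Omega(z^2\mid s,a)\,v^*_{\tau+1}(T(s,a,z^2))\Big\}.\tag{1}$$

*Each has the form*

$$v(s)=\max_{\beta\in\Lambda}f_\beta(s),\qquad f_\beta(s)\doteq\sum_b s(b)\max_{\alpha\in\beta}\langle b,\alpha\rangle,\tag{2}$$

*where $\Lambda$ is a finite family of finite sets of vectors.*

A set $\beta$ collects the value vectors of agent 1's continuation policies against one continuation policy of agent 2. This description also covers step-dependent rewards. By Assumption 2 the vectors are nonnegative, which we require whenever we refer to (2).

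### 2.3. Limitations of Ordinary Beliefs

Two belief occupancy states with the same barycenter may call for different sets $\beta$. Agent 2 then knows the same about the world in both, but agent 1 knows different things.

A bound of $d$ on the resulting loss factor is immediate. Pick the pair $(x,\alpha)$ that maximizes $\bar s(x)\alpha(x)$ over all vectors in all sets. Committing to it earns at least a fraction $1/d$ of what a team that sees the state earns. This argument makes no use of one-sidedness. We therefore ask: *what fraction of the optimal reward can a one-sided team keep when agent 2 retains its belief about the world and forgets its belief about agent 1?*

## 3. From Belief Occupancy States to Belief States

We first study one decision, with the future summarized by (2), and then a whole horizon. The next definition allows $k$ agents for later use.

**Definition 2.** *A stage team consists of a finite joint law $P$ of a state $x\in X$ and signals $z^1,\dots,z^k$, where $z^i$ determines $z^{i+1}$, together with finite action sets and a reward $r(x,u^1,\dots,u^k)\ge0$. Agent $i$ sees $z^i$. The optimal expected reward is $V$. It is $V_\emptyset$ when agent $k$ must use a constant action and the other agents remain unrestricted.*

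Write $z\doteq z^1$ for the full signal and $\theta\doteq z^k$ for the public one. States and signals of probability zero are ignored. Set

$$\kappa\doteq\sum_\theta\max_xP(\theta\mid x)\in[1,d].$$

The quantity $\log\kappa$ is the maximal leakage from $x$ to $\theta$ (Issa et al., 2020). We have $\kappa=1$ exactly when all values of $\theta$ induce the same belief about $x$.

### 3.1. A Square-Root Law

Fix an optimal deterministic policy, and let $g(x,z)$ be its reward in state $x$ under signal $z$. We may assume $V>0$. Define the reward-weighted law $W$, and a law $\nu$ with two conditionally independent signals:

$$W(x,z)\doteq\frac{P(x,z)\,g(x,z)}{V},\qquad \nu(x,z,\hat z)\doteq W(x)\,W(z\mid x)\,W(\hat z\mid x).$$

All entropies and mutual informations below are taken under $\nu$, with natural logarithms.

In both of our policies, the agents invent signals $\hat z$ and act on them as the optimal policy would. The first policy ignores the true signals.

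**Lemma 2** (Proof in App. A.1)**.** *Every stage team satisfies*
$$\log(V/V_\emptyset)\le\log\kappa+I(x;z\mid\theta).$$

In the second policy, every agent except agent $k$ uses its true signal to choose the invented one.

**Lemma 3** (Proof in App. A.1)**.** *Every stage team satisfies*
$$\log(V/V_\emptyset)\le I(x;\theta)+\sum_{i=1}^{k-1}c_i,\qquad c_i\doteq I(x;\hat z^i\mid\hat z^{i+1},z^i).$$

The first policy does well when agent 1 knows little, and the second when it knows much. For two agents, the information terms in the two bounds add up to at most $\log d$.

**Theorem 1** (Proof in App. A.2)**.** *Every two-agent stage team satisfies*
$$V\le\sqrt{\kappa d}\;V_\emptyset.$$
*For all positive integers $\kappa,n$ and $d=\kappa n^2$, some team has $V/V_\emptyset=(\kappa+\sqrt{\kappa d})/2$.*

The theorem gives two properties of the value functions in Lemma 1.

**Corollary 1** (Proof in App. A.2)**.** *Let $v$ have the form (2).*

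1. *If $s=\sum_\theta p_\theta s_\theta$ is a finite mixture and $\bar s_\theta\le\lambda\bar s$ coordinatewise for all $\theta$, then*
$$v(s)\le\sum_\theta p_\theta v(s_\theta)\le\sqrt{\lambda d}\;v(s).$$
2. *For every $m\in\triangle(X)$ there is a distribution $\mu_m$ over $\Lambda$ such that*
$$\mathbb E_{\beta\sim\mu_m}f_\beta(s)\ge v(s)/\sqrt d\qquad\text{for all } s \text{ with }\bar s=m.$$

Part 1 lets a planner merge states whose barycenters are only close. Part 2 gives agent 2 one lottery per ordinary belief, valid whatever agent 1 may know.

### 3.2. The Exact Additive Loss

For bounded payoffs we obtain the best constant, using a way of inventing signals that does not depend on the reward.

**Theorem 2** (Proof in App. A.3)**.** *Every two-agent stage team with $\kappa=1$ and rewards in $[0,1]$ satisfies*
$$V_\emptyset\ge\frac{2}{1+\sqrt d}\,V^2.$$
*Consequently, for $d\ge9$,*
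$$V-V_\emptyset\le\frac{\sqrt d-1}{\sqrt d+1}.$$
*Both bounds are attained whenever $\sqrt d$ is a prime power.*

The second bound extends to signed rewards after multiplication by their range.

### 3.3. Belief-State Policies Over a Horizon

**Definition 3.** *In a belief-state policy, agent 2 remembers only the time and a belief $m_\tau\in\triangle(X)$, and acts on these. Here $m_0=b_0$, and $m_{\tau+1}$ is the law of $x_{\tau+1}$ given $(m_\tau,z^2_{\tau+1})$ under the joint policy. Agent 1 is unrestricted.*

**Theorem 3** (Proof in App. A.4)**.** *Under Assumptions 1 and 2, some belief-state policy is within a factor $(\sqrt d)^{\ell-1}$ of optimal. For every $d$ and $\ell$, there is a model in which every belief-state policy loses a factor of at least $(\sqrt d/2)^{\ell-1}$.*

## 4. Exploiting Hierarchical Structure

We now turn to stage teams with more agents, using the belief hierarchy of Mertens & Zamir (1985).

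**Definition 4.** *Agent $i$'s belief of order 1 is the law of $x$ given $z^i$. Its belief of order $j+1$ is the joint law, given $z^i$, of $x$ and all agents' beliefs of order $j$. Let $V_j$ be the optimal reward when agent $k$ acts only on its belief of order $j$. We write $\mathrm{price}_d(k,j)$ for the supremum of $V/V_j$ over $k$-agent stage teams with $d$ states and $V>0$.*

Agent $k$'s beliefs are known to everyone. Hence $V$ and $V_j$ are the averages of $V$ and $V_\emptyset$ over the teams obtained by conditioning on its belief of order $j$. Each of those teams has $\kappa=1$.

Order $k$ suffices for optimality, by backward induction along the hierarchy (*cf.* Peralez et al., 2024). We call a team *winnable* if its rewards lie in $[0,1]$ and $V=1$.

### 4.1. Keeping Only the First Order

One might expect every additional superior to make ordinary beliefs more costly. The exponent in fact rises once and then stays fixed.

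**Theorem 4** (Proof in App. B.1)**.** *Every stage team satisfies $V\le\kappa^{1/3}d^{2/3}\,V_\emptyset$. For every $k\ge3$,*
$$d^{2/3}/12\le\mathrm{price}_d(k,1)\le d^{2/3}.$$
*Winnable teams satisfy $V_1\ge1/\sqrt d$ for every $k$.*

### 4.2. Dropping Only the Last Order

One might also expect remote orders of belief to matter less and less. In the worst case they do not.

**Theorem 5** (Proof in App. B.2)**.** *For every $k\ge2$,*
$$\sqrt d/22\le\mathrm{price}_d(k,k-1)\le\sqrt d.$$
*Among winnable teams, the supremum of $V/V_j$ obeys the same two bounds for every $1\le j<k$.*

## 5. Worst-Case Instances

### 5.1. Setup

In each instance below, $x$ and $\theta$ are uniform and independent. The reward is 1 on success and 0 otherwise. The letter $q$ denotes a prime power.

**`star`.** The $d=n^2$ states consist of a point $o$ and $n+1$ disjoint blocks $B_\theta$ of size $n-1$. Both agents see $\theta$. Agent 1 also sees $x$ if $x\in B_\theta$, and a blank otherwise. Success means $u^1=x\in B_{u^2}\cup\{o\}$.

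**`plane`.** Here $X=\mathbb F_q^2$, and both agents see one of the $q+1$ directions $\theta$. Agent 1 also sees the line through $x$ in that direction. Success means that $u^1$ is a line of direction $u^2$ containing $x$.

**`stack`.** There are three agents, and $X$ consists of $q$ disjoint copies of $\mathbb F_q^2$. All agents see $\theta$, which specifies a copy and a direction. If $x$ lies in that copy, agent 2 sees the line through $x$ in that direction and agent 1 sees $x$. Otherwise both see a blank. Success means $u^1=x\in u^2$, where $u^2$ is a line with the copy and direction named by $u^3$.

**`pad`.** This instance has no sharing. With $x,\theta\in\mathbb Z_d$, agent 1 sees only $x+\theta$ and agent 2 sees $\theta$. Success means $u^1-u^2=x$.

### 5.2. Results and Analysis

In `star`, the team can succeed on $n$ states for each $\theta$, and no more, so $V=n/d$. Now fix $u^2$. If $\theta\ne u^2$, all states of $B_{u^2}\cup\{o\}$ give a blank, and the team succeeds on just one of them. Thus $V_\emptyset=2n/((n+1)d)$, and the ratio is $(n+1)/2$.

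In `plane`, $V=1$. Lines of different directions meet in one point, so
$$V_\emptyset=\frac1{q+1}+\frac q{q+1}\cdot\frac1q=\frac2{q+1}.$$

In `stack`, $V\ge q^2/d$. Fix $u^3$. If $\theta$ names another copy, the team succeeds on at most one state. If it names the same copy and another direction, the team succeeds on at most one state per observed line, hence on at most $q$ states. Therefore
$$d\,V_\emptyset\le1-\frac1q+\frac1q\cdot\frac{q\cdot q+q^2}{q+1}<3,$$
and the ratio exceeds $q^2/3=d^{2/3}/3$.

In `pad`, $V=1$, while any constant $u^2$ gives $1/d$. The elementary bound of Section 2.3 is thus exact without sharing.

| Sharing structure | Belief kept by the last agent | Lower bound | Upper bound |
|---|---|---|---|
| Two agents, no sharing | order 1 | $d$ | $d$ |
| Two agents, one-sided | order 1 | $\sqrt d/2$ | $\sqrt d$ |
| Hierarchy, $k\ge3$ | order 1 | $d^{2/3}/12$ | $d^{2/3}$ |
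| Hierarchy, $k\ge2$ | order $k-1$ | $\sqrt d/22$ | $\sqrt d$ |
| Winnable hierarchy | any order $1\le j<k$ | $\sqrt d/22$ | $\sqrt d$ |

*Table 1.* Worst-case loss factors for one decision. The second row uses `star` with $n=\lfloor\sqrt d\rfloor$, padded with states of probability zero.

## 6. Discussion

This paper measures what belief occupancy states add to ordinary beliefs. One-sidedness reduces the worst-case cost of discarding them from $d$ to $\Theta(\sqrt d)$. A third agent raises that cost to $\Theta(d^{2/3})$, and further agents leave the exponent unchanged. The upper bounds are existence results and do not make planning tractable by themselves.

Two gaps remain. The two-agent multiplicative constant is determined only within a factor of two. Both `star` and `plane` give $(1+\sqrt d)/2$, but Theorem 2 establishes this as an upper bound only for winnable teams. Also, for general rewards and orders $2\le j\le k-2$, we know only that the exponent lies between $1/2$ and $2/3$.

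## References

Barnum, H. and Knill, E. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.*, 43, 2002.

Bernstein, D. S., Givan, R., Immerman, N., and Zilberstein, S. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 27, 2002.

Dave, A., Venkatesh, N., and Malikopoulos, A. A. Decentralized control of two agents with nested accessible information. arXiv:2109.11648, 2021.

Gensbittel, F., Pęski, M., and Renault, J. Value-based distance between information structures. *Theoretical Economics*, 17, 2022.

Hadfield-Menell, D., Russell, S. J., Abbeel, P., and Dragan, A. Cooperative inverse reinforcement learning. In *NIPS*, 2016.

Issa, I., Wagner, A. B., and Kamath, S. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66, 2020.

Kao, H. and Subramanian, V. Common information based approximate state representations in multi-agent reinforcement learning. In *AISTATS*, 2022.

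Kopparty, S. and Rossman, B. The homomorphism domination exponent. *European J. Combin.*, 32, 2011.

Lehrer, E., Rosenberg, D., and Shmaya, E. Signaling and mediation in games with common interests. *Games Econ. Behav.*, 68, 2010.

Malik, D., Palaniappan, M., Fisac, J., Hadfield-Menell, D., Russell, S., and Dragan, A. An efficient, generalized Bellman update for cooperative inverse reinforcement learning. In *ICML*, 2018.

Mertens, J.-F. and Zamir, S. Formulation of Bayesian analysis for games with incomplete information. *Int. J. Game Theory*, 14, 1985.

Oliehoek, F. A., Whiteson, S., and Spaan, M. T. J. Lossless clustering of histories in decentralized POMDPs. In *AAMAS*, 2009.

Peralez, J., Delage, A., Buffet, O., and Dibangoye, J. S. Solving hierarchical information-sharing Dec-POMDPs: An extensive-form game approach. In *ICML*, 2024.

Rubinstein, A. The electronic mail game: Strategic behavior under "almost common knowledge". *Amer. Econ. Rev.*, 79, 1989.

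Szegedy, B. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20, 1974.

Xie, Y., Dibangoye, J. S., and Buffet, O. Optimally solving two-agent decentralized POMDPs under one-sided information sharing. In *ICML*, 2020.

## A. Proofs for Section 3

### A.1. Lemmas 2 and 3

Consider a kernel
$$K(\hat z\mid z)=K_k(\hat\theta)\prod_{i<k}K_i(\hat z^i\mid\hat z^{i+1},z^i),$$
where each $K_i$ produces a signal consistent with $\hat z^{i+1}$. Conditional laws on null events are chosen arbitrarily, subject to this consistency.

With a shared random seed, agent $i$ can generate $\hat z^k,\dots,\hat z^i$, because it knows $z^k,\dots,z^i$. It then applies the optimal policy to $\hat z^i$. For each fixed seed, agent $k$'s action is constant. Hence

$$V_\emptyset\ge J(K)\doteq\sum_{x,z,\hat z}P(x,z)\,K(\hat z\mid z)\,g(x,\hat z).\tag{3}$$

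All terms are nonnegative, and $g=VW/P$ on the support of $W$.

*Proof of Lemma 2.* Put $\pi(\theta)\doteq\max_xP(\theta\mid x)/\kappa$ and take $K(\hat z\mid z)=\pi(\hat\theta)W(\hat z\mid\hat\theta)$. Sum out the true signal in (3), rename $\hat z$ as $z$, and keep the terms in the support of $W$. This gives

$$\frac{J(K)}V\ge\mathbb E_W\frac{\pi(\theta)\,W(z\mid\theta)}{P(\theta\mid x)\,P(z\mid x,\theta)}\ge\frac1\kappa\,\mathbb E_W\frac{W(z\mid\theta)}{P(z\mid x,\theta)}.$$

By Jensen's inequality, the logarithm of the last expectation is at least

$$-I(x;z\mid\theta)+\mathbb E_W\log\frac{W(z\mid x,\theta)}{P(z\mid x,\theta)}.$$

The second term is a conditional relative entropy, so it is nonnegative. ∎

*Proof of Lemma 3.* Take $K_k=W(\hat\theta)$ and $K_i=\nu(\hat z^i\mid\hat z^{i+1},z^i)$. Keep the terms of (3) in the support of $\nu=W(x,\hat z)W(z\mid x)$. Then

$$\frac{J(K)}V\ge\mathbb E_\nu\left[\frac{P(x,z)}{P(x,\hat z)}\cdot\frac{K(\hat z\mid z)}{W(z\mid x)}\right].$$

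Apply Jensen's inequality. The pairs $(x,z)$ and $(x,\hat z)$ have the same law, so the logarithm of the first fraction has mean zero. We obtain

$$\log\frac{J(K)}V\ge-H(\hat\theta)-\sum_{i<k}H(\hat z^i\mid\hat z^{i+1},z^i)+H(\hat z\mid x).$$

The chain rule and conditional independence give

$$H(\hat z\mid x)=H(\hat\theta\mid x)+\sum_{i<k}H(\hat z^i\mid\hat z^{i+1},z^i,x).$$

The lower bound therefore equals $-I(x;\theta)-\sum_{i<k}c_i$. ∎

### A.2. Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $k=2$ we have $c_1\le H(x\mid z)$. Adding Lemmas 2 and 3 gives

$$2\log\frac V{V_\emptyset}\le\log\kappa+I(x;\theta)+I(x;z\mid\theta)+H(x\mid z)=\log\kappa+H(x)\le\log(\kappa d).$$

For the example, let $x$ be uniform on $\kappa$ disjoint copies of `star`. The public signal also reveals the copy containing $x$, and agent 2 must also name that copy. The leakage is $\log\kappa$. The value $V$ is unchanged and $V_\emptyset$ is divided by $\kappa$. The ratio is thus $\kappa(n+1)/2$. ∎

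*Proof of Corollary 1.* Draw $\theta\sim p$, then $b\sim s_\theta$, then $x\sim b$. Agent 2 sees $\theta$ and chooses $\beta\in\Lambda$. Agent 1 sees $(\theta,b)$ and chooses a vector $\alpha$. The reward is $\alpha(x)$ if $\alpha\in\beta$, and 0 otherwise.

For this team, $V=\sum_\theta p_\theta v(s_\theta)$ and $V_\emptyset=v(s)$. Moreover,
$$P(\theta\mid x)=p_\theta\bar s_\theta(x)/\bar s(x)\le\lambda p_\theta,$$
so $\kappa\le\lambda$. Part 1 follows from Theorem 1.

For part 2, take finitely many states $s_\theta$ with barycenter $m$. Consider the zero-sum game in which one player picks $\beta$, the other picks $\theta$, and the first receives $\sqrt d\,f_\beta(s_\theta)-v(s_\theta)$. By part 1 with $\lambda=1$, every mixture over $\theta$ has a reply with nonnegative payoff. The minimax theorem gives one mixture over $\Lambda$ that works for all these states. Each state imposes a closed constraint on the compact set $\triangle(\Lambda)$, so one mixture works for all states with barycenter $m$. ∎

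### A.3. Theorem 2

We use posterior sampling, the classical case of the recovery map of Barnum & Knill (2002), followed by a trace estimate in the spirit of Welch (1974).

Agent 2 draws $\hat\theta$ from its marginal under $P$. Agent 1 draws a state $y\sim P(\cdot\mid z)$ and then a signal $\hat z\sim P(\cdot\mid y,\hat\theta)$. Since $\kappa=1$, the state and public signal are independent. The resulting kernel is therefore $K(\hat z\mid z)=\sum_yP(y\mid z)P(\hat z\mid y)$. By (3) and Cauchy–Schwarz,

$$V_\emptyset\ge\sum_{x,y}\Big[\sum_zP(x,z)P(y\mid z)\Big]\Big[\sum_zP(z\mid y)g(x,z)\Big]\ge\sum_{x,y}M_{xy}^2,$$

where

$$M_{xy}\doteq\sum_z\sqrt{P(x\mid z)\,g(x,z)}\;\frac{P(y,z)}{\sqrt{P(y)}}.$$

Pad $M$ with zeros if some states have probability zero. Let $e$ be the unit vector with entries $\sqrt{P(x)}$, and put $L\doteq P(x\mid z)/P(x)$. Direct substitution gives

$$A\doteq\operatorname{tr}M=\mathbb E_P\sqrt{gL},\qquad B\doteq e^\top Me=\mathbb E_P\sqrt{g/L}.$$

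By Cauchy–Schwarz and $g\le1$, we have $AB\ge(\mathbb E_P\sqrt g)^2\ge V^2$.

Express $M$ in an orthonormal basis starting with $e$. This preserves the trace and the sum of squared entries. The first diagonal entry is $B$, and the other $d-1$ diagonal entries sum to $A-B$. Hence

$$\sum_{x,y}M_{xy}^2\ge B^2+\frac{(A-B)^2}{d-1}=\frac{A^2+dB^2-2AB}{d-1}\ge\frac{2(\sqrt d-1)}{d-1}AB\ge\frac{2V^2}{1+\sqrt d}.$$

For $d\ge9$, the function $V\mapsto V-2V^2/(1+\sqrt d)$ is nondecreasing on $[0,1]$. Its value at 1 is the stated additive bound. The instance `plane` attains both bounds. ∎

### A.4. Theorem 3

*Upper bound.* We build the policy forward in time. Let $s_\tau^m$ be the law of agent 1's belief state given $m_\tau=m$. When $m_\tau=m$, the agents use a rule $a_\tau^m$ attaining the maximum in (1) at $s_\tau^m$. Agent 1 can compute $m_\tau$ by Assumption 1.

Given $m_\tau=m$ and the next public observation $z^2$, the next belief state has law $T(s_\tau^m,a_\tau^m,z^2)$. The barycenter of this law is $m_{\tau+1}$. Each $s_{\tau+1}^{m'}$ is therefore a mixture of such successors, all with barycenter $m'$.

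Put $J_\tau\doteq\mathbb E\,v^*_\tau(s_\tau^{m_\tau})$, and let $\rho_\tau\ge0$ be the policy's expected reward at step $\tau$. Equation (1) and Corollary 1 give
$$J_\tau\le\rho_\tau+\gamma\sqrt d\,J_{\tau+1}.$$
Since $J_\ell=0$, the optimal value satisfies $J_0\le(\sqrt d)^{\ell-1}\sum_{\tau<\ell}\gamma^\tau\rho_\tau$.

*Lower bound.* Let $n=\lfloor\sqrt{d-1}\rfloor$, so that $n+1\ge\sqrt d$. Use the $n^2$ states and the actions of `star`, together with an absorbing failure state. Any remaining states are unreachable. The initial state is uniform on `star`.

After a success, the next state is again uniform on `star`. Otherwise it is the failure state, in which success is impossible. Each transition generates a fresh uniform $\theta$, which is agent 2's observation. Agent 1 receives its signal from `star`, with a blank in the failure state, and agent 2's last action. The only reward is 1 for success at step $\ell-1$.

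The fresh $\theta$ is independent of the past and of the new state. Under a belief-state policy, the sequence $(m_\tau)$ is therefore deterministic, and agent 2's actions ignore $\theta$. At each step $\tau\ge1$, the conditional probability of success is at most the value $V_\emptyset$ of `star`. An unrestricted team achieves the value $V$ of `star`. At step 0 the best success probability is $1/n^2$ for both. The ratio is at least $((n+1)/2)^{\ell-1}$. ∎

## B. Proofs for Section 4

### B.1. Theorem 4

Put $h\doteq H(x\mid\theta)$ and $c_i'\doteq I(x;z^i\mid z^{i+1},\hat z^{i+1})$. Since $z^i$ determines $z^{i+1}$, conditional independence gives

$$\begin{aligned}c_i&=H(\hat z^i\mid\hat z^{i+1},z^i)-H(\hat z^i\mid\hat z^{i+1},x)\\&\le H(\hat z^i\mid\hat z^{i+1},z^{i+1})-H(\hat z^i\mid\hat z^{i+1},x)\\&=I(x;\hat z^i\mid\hat z^{i+1},z^{i+1})=c_i'.\end{aligned}$$

The last equality uses the symmetry of $\nu$ in $z$ and $\hat z$.

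Now reveal the signals in the order $z^{k-1},\hat z^{k-1},\dots,z^1,\hat z^1$. The chain rule gives

$$\sum_{i<k}(c_i'+c_i)=I(x;z,\hat z\mid\theta,\hat\theta)\le h.$$

Thus $\sum_{i<k}c_i\le h/2$, whatever $k$ is. Lemmas 2 and 3 yield

$$\log(V/V_\emptyset)\le\log\kappa+h,\qquad\log(V/V_\emptyset)\le I(x;\theta)+h/2.\tag{4}$$

Adding the first inequality to twice the second gives $3\log(V/V_\emptyset)\le\log\kappa+2H(x)$. This proves the general bound. Conditioning on agent $k$'s first-order belief gives $\mathrm{price}_d(k,1)\le d^{2/3}$.

If the team is winnable, so is each conditioned team. There $W=P$ and $I(x;\theta)=0$. The second inequality of (4) then gives $V_1\ge1/\sqrt d$.

For the lower bound, suppose $d\ge8$, since smaller cases are trivial. Use `stack` with $q$ the largest power of two such that $q^3\le d$. Its last agent has a constant first-order belief, and its ratio exceeds $q^2/3\ge d^{2/3}/12$. For $k>3$, add agents who see the finest signal and have a single action. ∎

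### B.2. Theorem 5

*Upper bound.* The case $k=2$ follows from Theorem 1, so let $k\ge3$. Write $b$ and $m^2$ for the first-order beliefs of agents 1 and 2. Let $m^3$ be the law of $(m^2,b)$ given $z^3$. For $i\ge3$, let $m^{i+1}$ be the law of $m^i$ given $z^{i+1}$. By induction, $m^i$ is a function of agent $i$'s belief of order $i-1$.

For $u=(u^3,\dots,u^k)$ define

$$\varphi(m^3,u)\doteq\mathbb E\Big[\max_{u^2}\mathbb E\big[\max_{u^1}\langle b,r(\cdot,u^1,u^2,u)\rangle\,\big|\,m^2\big]\Big],$$

where $(m^2,b)$ has law $m^3$. Given $z^3$ and $u$, agents 1 and 2 can secure $\varphi(m^3,u)$.

Conditionally on $(z^3,m^2)$, the signal $z^2$ is independent of $x$. Theorem 1, applied for each value of $m^2$, shows that these two agents can earn at most $\sqrt d\,\varphi(m^3,u)$. Hence $V\le\sqrt d\,\tilde V$, where $\tilde V$ is the optimal value for agents $3,\dots,k$ with reward $\varphi$.

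Each of those agents can compute the actions of agents with higher indices. Backward induction therefore gives $\tilde V=\mathbb E\,\varphi_k(m^k)$, where

$$\varphi_3\doteq\max_{u^3}\varphi,\qquad\varphi_{i+1}\doteq\max_{u^{i+1}}\mathbb E_{m^i\sim m^{i+1}}\varphi_i.$$

The maximizing action of agent $k$ depends only on $m^k$. Thus $V_{k-1}\ge\tilde V\ge V/\sqrt d$.

*A tower of set systems.* The lower bound is trivial for $d<64$. Otherwise let $q\ge8$ be the largest power of two with $q^2\le d$. We construct finite sets $X_0,X_1,\dots$, with $|X_0|=q^2$ and every $|X_i|\ge q$, such that:

- **(a)** for $i\ge1$, the members of $X_i$ are subsets of $X_{i-1}$ of equal size;
- **(b)** for $i\ge2$, each member of $X_i$ is a partition of $X_{i-2}$;
- **(c)** distinct members of $X_i$ share at most a fraction $\varepsilon_i$ of their elements, where $\sum_{i\ge1}\varepsilon_i\le10/q$.

Let $F_t$ be the field with $q_t=2^tq$ elements. Each even level $X_{2t}$ will carry a map $\psi_t$ onto $F_t^2$ with fibers of equal size. Start with $X_0=F_0^2$ and the identity map.

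For a polynomial $f$ of degree at most 4 over $F_t$, let $[f]$ be the preimage of its graph under $\psi_t$. These sets form $X_{2t+1}$. They have equal size. Distinct polynomials agree at no more than four points, so we may take $\varepsilon_{2t+1}=4/q_t$.

There are $q_t(q_t-1)/2\ge q_{t+1}$ monic irreducible quadratics over $F_t$. Choose distinct ones $w_c$, indexed by $c\in F_{t+1}$. Let $X_{2t+2}$ consist of all the *pencils*
$$\{[f+\lambda w_c]:\lambda\in F_t\}.$$
Since $w_c$ has no root, each pencil partitions $X_{2t}$. Distinct pencils are distinct affine lines in the space of polynomials, so they share at most one of their $q_t$ members. We may take $\varepsilon_{2t+2}=1/q_t$.

A pencil determines $c$ and the coefficients $(f_3,f_4)$ of degrees 3 and 4. Each such triple belongs to exactly $q_t^2$ pencils. Choose a map $\eta$ from $F_t^2$ onto $F_{t+1}$ with equal fibers, which is possible because $2q_t$ divides $q_t^2$. Let $\psi_{t+1}$ send the pencil to $(\eta(f_3,f_4),c)$. Its fibers have equal size, so the construction continues.

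A member $[f']$ of $X_{2t+3}$ consists of the pencils with $c=f'(\eta(f_3,f_4))$. Every $[f]$ lies in exactly one of them, so $[f']$ partitions $X_{2t+1}$. Finally, $\sum_t5/q_t=10/q$. This proves (a)–(c).

*The team.* Draw $y^k$ uniformly from $X_k$. For $i=k,\dots,1$, draw $y^{i-1}$ uniformly from $y^i$. Set $x=y^0$ and $z^i=(y^i,\dots,y^k)$. Agent $i$ chooses $u^i\in X_i$. With $u^0\doteq x$, the reward is 1 if $u^{i-1}\in u^i$ for all $1\le i\le k$, and 0 otherwise. Playing $u^i=y^i$ always succeeds, so the team is winnable.

*Agent $k$'s belief of order $k-1$ is constant.* We show by induction on $j\le k-2$ that $x$ and all beliefs of order $j$ are functions of $(y^0,\dots,y^j)$. For $j=0$ there are no beliefs, and the claim is trivial.

Assume the claim for $j$. Agent $i$'s belief of order $j+1$ is then determined by the law of $(y^0,\dots,y^j)$ given $z^i$. If $i\le j+1$, this law depends only on $(y^i,\dots,y^{j+1})$, by the Markov property. If $i\ge j+2$, properties (a) and (b) make $y^j$ conditionally uniform on $X_j$, so the law is constant. This proves the claim for $j+1$. The case $j=k-2$, $i=k$ gives the assertion.

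*A constant action rarely succeeds.* Fix $u^k$. It equals $y^k$ with probability at most $1/q$. Suppose that it differs from $y^k$ and the team succeeds. Since $u^0=y^0$, there is an index $i$ with $u^i\ne y^i$ and $u^{i-1}=y^{i-1}$. For this index, $y^{i-1}\in u^i\cap y^i$.

The action $u^i$ is a function of $z^i$, and $y^{i-1}$ is uniform on $y^i$ given $z^i$. By (c), the event that $u^i\ne y^i$ and $y^{i-1}\in u^i$ has probability at most $\varepsilon_i$. A union bound gives
$$V_{k-1}\le11/q\le22/\sqrt d.$$

A belief determines the same agent's beliefs of lower order, so $V_1\le V_j\le V_{k-1}$ for $1\le j<k$. The statement on winnable teams now follows from this example and Theorem 4. ∎
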